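\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\expec}{\mathbb{E}}

\begin{document}

\title{On the Message Size in Capacity-Achieving PIR:\\
A Short Proof of the Hitting Number Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval (PIR) under a collusion pattern $\mc{P}$, a client fetches one of $K\geq 2$ messages from $N$ replicated servers, and no set of servers in $\mc{P}$ may learn which one. Dornadula, Pant, Kurri, and Krishnan (2026) bounded the message size of capacity-achieving, uniformly decomposable schemes from below by the hitting number of a family derived from $\mc{P}$. Their standing assumption, which we keep, is that $\mc{P}$ is reduced: some optimal fractional covering of the servers gives positive weight to every set in $\mc{P}$. Their proof goes through the algebraic structure of the answers and the equality conditions of the fractional Shearer lemma.

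We give a short, self-contained proof that counts downloaded symbols. At capacity, the servers outside any set of a reduced pattern send at most one message's worth of data. Hence any collection of downloaded symbols that is longer than a message involves every colluding set, and the bound follows. The argument uses no decomposability, so for reduced patterns the bound holds for all capacity-achieving schemes. We also show that the hitting number in the bound is the hitting number of $\mc{P}$ itself, minus one.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR), each of $N$ servers stores the same $K$ messages, and a client wants one of them. A collusion pattern $\mc{P}=\{\mc{T}_1,\dots,\mc{T}_M\}$ lists the sets of servers that may pool their queries, and each such set must learn nothing about the client's choice. The \emph{rate} of a scheme is the message size divided by the expected download, and the best possible rate is the \emph{capacity}. Sun and Jafar found the capacity without collusion~\cite{SunJ17} and when any $T$ servers may collude~\cite{SunJ18}. Yao, Liu, and Kang~\cite{YaoLK21} found it for every pattern.

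The schemes in these works use messages whose size is exponential in $K$, which raises the question of how short the messages can be at capacity. If the download is measured in the worst case, length $N^{K-1}$ is needed even without collusion~\cite{SunJ17length}. Zhang and Xu~\cite{ZhangX19} proved a similar exponential bound for linear schemes with a fixed download under $T$-collusion.

The answer is very different when the download may vary with the queries. Without collusion, Tian, Sun, and Chen~\cite{TianSC19} reached capacity with messages of $N-1$ bits. They proved this optimal among \emph{uniformly decomposable} schemes, in which each answer symbol is a sum of uniform or constant contributions from the individual messages.

The closest work to ours is that of Dornadula, Pant, Kurri, and Krishnan~\cite{DornadulaPKK26}, who extended this lower bound to collusion patterns. Their bound \cite[Theorem~2]{DornadulaPKK26} is the hitting number of an auxiliary family $\mc{F}(\mc{P})$. It assumes that $\mc{P}$ is reduced in the sense of Definition~\ref{def:reduced} below. Their proof splits each answer into a desired part and a residual, and finds a query with nonconstant residuals. It then determines which desired parts can vanish together, and shows that the desired parts are independent by means of the equality theorem of~\cite{JakharKCP25}. Finally, uniform decomposability gives each nonconstant desired part at least one symbol of entropy.

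Our proof needs none of these steps. It shares with \cite{TianSC19,DornadulaPKK26} the idea of asking when the capacity converse is tight, but it draws a conclusion only about the \emph{lengths} of the answers. For $K\geq2$ and a reduced pattern, our contributions are the following.
\begin{itemize}[leftmargin=*]
\item In any capacity-achieving scheme, the servers outside a set of $\mc{P}$ never send more data than one message contains (Theorem~\ref{thm:length}).
\item The bound of \cite[Theorem~2]{DornadulaPKK26} follows by counting, for all capacity-achieving schemes (Theorem~\ref{thm:main}). We know of no earlier proof without uniform decomposability, even when there is no collusion.
\item The hitting number of $\mc{F}(\mc{P})$ is one less than that of $\mc{P}$. This replaces the case analyses used in~\cite{DornadulaPKK26} for particular patterns (Corollaries~\ref{cor:disjoint} and~\ref{cor:cyclic}).
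\end{itemize}
The entire proof of the bound, including the capacity converse, consists of Proposition~\ref{prop:shearer} and Appendices~\ref{app:length} and~\ref{app:main}.

\section{System Model and Preliminaries}

\textit{Notation.} We write $[s:t]=\{s,\dots,t\}$, which is empty if $t<s$, and $X_{\mc{T}}=(X_i:i\in\mc{T})$. Logarithms are to base $2$. A set \emph{hits} a family $\mc{G}$ if it meets every member of $\mc{G}$. The \emph{hitting number} $\alpha(\mc{G})$ is the least size of such a set.

We use the model of \cite{TianSC19,DornadulaPKK26}. The servers are indexed by $[0:N-1]$, and the members $\mc{T}_1,\dots,\mc{T}_M$ of $\mc{P}$ are nonempty sets that cover $[0:N-1]$. We call them the \emph{colluding sets}. Each server holds $W=(W_0,\dots,W_{K-1})$, where $K\geq2$ throughout. The messages are independent and uniform on $\mc{X}^L$, and the \emph{message size} is
\[
\mu=L\log|\mc{X}|>0.
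\]
Answers are words over a finite alphabet $\mc{Y}$ with $|\mc{Y}|\geq2$. A scheme retrieves $W_k$ as follows.
\begin{itemize}[leftmargin=*]
\item \textit{Queries:} The client draws a key $F$ independent of $W$ and sends $Q_n^{[k]}=\phi_n(k,F)$ to server $n$.
\item \textit{Answers:} Server $n$ returns $A_n^{[k]}=\varphi_n(Q_n^{[k]},W)$, a word of $\ell_n(Q_n^{[k]})\geq0$ symbols. The functions $\phi_n,\varphi_n,\ell_n$ are deterministic. We abbreviate $A^{[k]}_{[0:N-1]}$ to $A^{[k]}$.
\item \textit{Requirements:} Correctness means $H(W_k|A^{[k]},F)=0$. Privacy means that, for each $m$, the distribution of $Q^{[k]}_{\mc{T}_m}$ does not depend on $k$.
\end{itemize}
A \emph{key value} is a value of $F$ of positive probability. (For a key that is not discrete, read ``every key value'' as ``almost every''.) The rate is $\mu/(\expec[D]\log|\mc{Y}|)$, where $D=\sum_n\ell_n(Q_n^{[k]})$. By privacy, $\expec[D]$ is the same for all $k$.

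A \emph{fractional covering} is a vector $\mathbf{x}\in\mathbb{R}_{\geq0}^M$ such that $\sum_{m:\,n\in\mc{T}_m}x_m\geq1$ for each server $n$. Let $S^*$ be the minimum of $\sum_mx_m$ over these vectors. By~\cite{YaoLK21}, the capacity is
\begin{align}\label{eq:capacity}
C_{\mc{P}}=\Big(1+\frac1{S^*}+\dots+\frac1{(S^*)^{K-1}}\Big)^{-1}<1.
\end{align}
A scheme is \emph{capacity-achieving} if its rate equals this number.

\begin{definition}\label{def:reduced}
The pattern $\mc{P}$ is \emph{reduced} if it has a fractional covering $\mathbf{x}$ with $\sum_mx_m=S^*$ and $x_m>0$ for all $m$.
\end{definition}

This condition is assumed throughout~\cite{DornadulaPKK26}; see the paragraphs preceding Theorems~1 and~2 there. Any pattern can be made reduced by deleting the sets of weight zero in an optimal covering. This preserves $S^*$, so a capacity-achieving scheme remains capacity-achieving, and our results apply to it with the smaller pattern.

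Apart from basic properties of entropy, we use only the fractional form of Shearer's inequality. We recall its standard proof.

\begin{proposition}[see \cite{MadimanT10}]\label{prop:shearer}
For a fractional covering $\mathbf{x}$ and finitely valued random variables $X_0,\dots,X_{N-1}$,
\[
\sum_mx_mH(X_{\mc{T}_m})\geq H(X_{[0:N-1]}).
\]
The same holds with all entropies conditioned on a further random variable.
\end{proposition}
\begin{proof}
By the chain rule, and because conditioning cannot increase entropy,
$H(X_{\mc{T}_m})\geq\sum_{n\in\mc{T}_m}H(X_n|X_{[0:n-1]})$.
Multiply by $x_m$ and sum over $m$. Each term $H(X_n|X_{[0:n-1]})$ receives weight at least $1$, and these terms add up to $H(X_{[0:N-1]})$. The conditional form follows by averaging.
\end{proof}

\section{A Property of Capacity-Achieving PIR Schemes Under Reduced Collusion Patterns}

The rate constrains only the expected total download. This section shows that, at capacity, the answer lengths are also constrained for each key value separately.

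\begin{theorem}\label{thm:length}
Consider any capacity-achieving PIR scheme with $K\geq2$ messages under a reduced pattern $\mc{P}$. For every index $k$, key value $f$, and $\mc{T}_m\in\mc{P}$,
\begin{align}\label{eq:length}
\sum_{n\notin\mc{T}_m}\ell_n(\phi_n(k,f))\log|\mc{Y}|\leq L\log|\mc{X}|.
\end{align}
\end{theorem}

\begin{remark}
The recursion in the proof is the converse of~\cite{YaoLK21}, which builds on \cite{SunJ17,SunJ18}. The two equalities that we take from it are the entropy statements behind properties \textbf{P1}--\textbf{P3} of \cite[Theorem~1]{DornadulaPKK26}; see also \cite[Lemmas~1 and~2]{TianSC19}. The new step is to combine them into \eqref{eq:length} without decomposing the answers. We do not use \cite[Theorem~1]{DornadulaPKK26}. For completeness, Appendix~\ref{app:properties} recovers its necessity part and shows that its sufficiency part fails as stated.
\end{remark}

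\begin{proof}[Proof Sketch of Theorem~\ref{thm:length}]
Tightness of the converse forces the download to be incompressible. It also forces the download to be determined by $W_k$ and the answers of $\mc{T}_m$. So the download is no longer than these two together. The full proof is in Appendix~\ref{app:length}.
\end{proof}

\section{The Lower Bound on the Message Size and Its Consequences}

\subsection{The General Lower Bound}

Following~\cite{DornadulaPKK26}, let $\mc{F}(\mc{P})$ consist of the sets $S\subseteq[0:N-1]$ that contain some $\mc{T}_m\in\mc{P}$ such that, for every $i\in\mc{T}_m$, the set $S\setminus\{i\}$ still contains a member of $\mc{P}$.

\begin{theorem}\label{thm:main}
Every capacity-achieving PIR scheme with $K\geq2$ messages under a reduced pattern $\mc{P}$ satisfies
\begin{align}\label{eq:main}
L\log|\mc{X}|\geq\alpha(\mc{F}(\mc{P}))\log|\mc{Y}|\geq\alpha(\mc{F}(\mc{P})).
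\end{align}
Moreover, $\alpha(\mc{F}(\mc{P}))=\alpha(\mc{P})-1$.
\end{theorem}

For uniformly decomposable schemes, \eqref{eq:main} is exactly \cite[Theorem~2]{DornadulaPKK26}.

\begin{proof}[Proof Sketch]
Let $d=\lfloor\mu/\log|\mc{Y}|\rfloor$. As $C_{\mc{P}}<1$, some key value leads to at least $d+1$ downloaded symbols. By Theorem~\ref{thm:length}, the senders of any $d+1$ of them hit $\mc{P}$. After one sender is removed, the rest still hit $\mc{F}(\mc{P})$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

Suppose now that the servers form $J$ disjoint groups of sizes $N_1,\dots,N_J$, and let $1\leq T_j\leq N_j$. In $(N_1,\dots,N_J;T_1,\dots,T_J)$-collusion~\cite{JiaSJ17}, the colluding sets are the $T_j$-subsets of group $j$, for $j\in[1:J]$.

\begin{corollary}\label{cor:disjoint}
Under this pattern, every capacity-achieving PIR scheme with $K\geq2$ satisfies
\[
L\log|\mc{X}|\geq\Big(\sum_{j=1}^J(N_j-T_j)+J-1\Big)\log|\mc{Y}|.
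\]
In particular, $L\log|\mc{X}|\geq(N-T)\log|\mc{Y}|$ under $T$-collusion.
\end{corollary}

\begin{remark}
This extends \cite[Corollaries~1 and~2]{DornadulaPKK26}. The case $T=1$ extends \cite[Theorem~3]{TianSC19}: the message size of $N-1$ bits attained there is optimal among all capacity-achieving schemes in this model.
\end{remark}

\subsection{Cyclically Contiguous Collusion}

Now arrange each group in a cycle, and let the colluding sets in group $j$ be its arcs of $T_j$ consecutive servers.

\begin{corollary}\label{cor:cyclic}
Under this pattern, every capacity-achieving PIR scheme with $K\geq2$ satisfies
\[
L\log|\mc{X}|\geq\Big(\sum_{j=1}^J\Big\lceil\frac{N_j}{T_j}\Big\rceil-1\Big)\log|\mc{Y}|.
\]
If $T_j$ divides $N_j$ for all $j$ and $\sum_jN_j/T_j\geq2$, some capacity-achieving scheme attains equality.
\end{corollary}

This extends \cite[Theorems~3 and~4]{DornadulaPKK26} beyond uniformly decomposable schemes; the matching construction is the one given there. Both corollaries are proved in Appendix~\ref{app:cor}.

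\subsection{Two Illustrative Examples}

The pattern $\{\{0,1,2\},\{0,3\},\{1,3\},\{2,3\},\{4\}\}$ appears in \cite{YaoLK21,DornadulaPKK26}. It is reduced, with optimal covering $(\frac23,\frac13,\frac13,\frac13,1)$. A hitting set needs server $4$ and at least two others, and $\{0,3,4\}$ works. Thus $\alpha(\mc{P})=3$, and we obtain $\mu\geq2\log|\mc{Y}|$ without listing $\mc{F}(\mc{P})$.

The second example shows that Theorem~\ref{thm:main} can fail for a pattern that is not reduced. Let
\[
\mc{P}=\{\{0,1,2\},\{3,4\},\{1,3\},\{1,4\},\{2,3\},\{2,4\}\}.
\]
The first two sets cover all servers, and servers $0$ and $3$ never collude, so $S^*=2$. The scheme of~\cite{TianSC19}, run on servers $0$ and $3$, therefore achieves capacity with one-bit messages. On the other hand, a set that meets the last four members contains $\{1,2\}$ or $\{3,4\}$, and it needs one more server to hit $\mc{P}$. So $\alpha(\mc{P})-1=2$.

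\appendices

\section{Proof of Theorem~\ref{thm:length}}\label{app:length}

Relabel the messages so that $k=0$, and take $\mathbf{x}$ as in Definition~\ref{def:reduced}. For $j\in[0:K-1]$, put
\[
h_j=H(A^{[j]}\,|\,W_{[0:j]},F).
\]
Then $h_{K-1}=0$. The message $W_j$ is determined by $(A^{[j]},F)$ and is independent of $(W_{[0:j-1]},F)$, so the chain rule gives
\begin{align}\label{eq:decode}
H(A^{[j]}\,|\,W_{[0:j-1]},F)=\mu+h_j.
\end{align}
For $j\in[0:K-2]$, we have
\begin{align}
S^*h_j&\geq\sum_mx_mH(A^{[j]}_{\mc{T}_m}\,|\,W_{[0:j]},F)\label{eq:drop}\\
&=\sum_mx_mH(A^{[j+1]}_{\mc{T}_m}\,|\,W_{[0:j]},F)\label{eq:privacy}\\
&\geq\mu+h_{j+1}.\label{eq:cover}
\end{align}
Step \eqref{eq:drop} discards the answers outside $\mc{T}_m$. For \eqref{eq:privacy}, note that $F$ is independent of $W$. Hence $H(A^{[i]}_{\mc{T}_m}|W_{[0:j]},F)$ is the average of $H\big((\varphi_n(q_n,W))_{n\in\mc{T}_m}\,|\,W_{[0:j]}\big)$ over the distribution of $Q^{[i]}_{\mc{T}_m}$, which by privacy does not depend on $i$. Step \eqref{eq:cover} is Proposition~\ref{prop:shearer} followed by \eqref{eq:decode}.

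Let $d_n(f)=\ell_n(\phi_n(0,f))$. Given $F=f$, the download consists of $\sum_nd_n(f)$ symbols of $\mc{Y}$. Using this fact and iterating the recursion, we get
\begin{align}\label{eq:converse}
\expec[D]\log|\mc{Y}|\geq H(A^{[0]}|F)=\mu+h_0\geq\sum_{j=0}^{K-1}\frac{\mu}{(S^*)^{j}}.
\end{align}

At capacity, the two ends of \eqref{eq:converse} are equal. So its first inequality is an equality, and so is \eqref{eq:drop} for $j=0$. These two inequalities are weighted sums of inequalities valid for each $f$ and for each pair $(m,f)$, respectively. The weights $\Pr(F=f)$ and $x_m\Pr(F=f)$ are positive, so every term is tight. Writing $H_f$ for entropy given $F=f$, we obtain, for all $f$ and $m$,
\begin{align}
H_f(A^{[0]})&=\sum_nd_n(f)\log|\mc{Y}|,\label{eq:tight1}\\
H_f(A^{[0]}|W_0)&=H_f(A^{[0]}_{\mc{T}_m}|W_0).\label{eq:tight2}
\end{align}
Therefore
\begin{align*}
\sum_nd_n(f)\log|\mc{Y}|&\leq H_f(W_0)+H_f(A^{[0]}|W_0)\\
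&=\mu+H_f(A^{[0]}_{\mc{T}_m}|W_0)\\
&\leq\mu+\sum_{n\in\mc{T}_m}d_n(f)\log|\mc{Y}|.
\end{align*}
Cancelling the terms with $n\in\mc{T}_m$ gives \eqref{eq:length}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $d=\lfloor\mu/\log|\mc{Y}|\rfloor$, and let the client request $W_0$. By \eqref{eq:capacity}, $\expec[D]\log|\mc{Y}|=\mu/C_{\mc{P}}>\mu$. So for some key value, at least $d+1$ symbols are downloaded. Choose any $d+1$ positions of this download, and let $B$ be the set of servers that send them. If $B$ missed some $\mc{T}_m$, the servers outside $\mc{T}_m$ would send at least $(d+1)\log|\mc{Y}|>\mu$ bits, contrary to Theorem~\ref{thm:length}. Hence
\[
\alpha(\mc{P})\leq|B|\leq d+1.
\]

Next, let $B$ be any set that hits $\mc{P}$, and let $b\in B$. Every $S\in\mc{F}(\mc{P})$ contains a colluding set that avoids $b$: take the set $\mc{T}_m$ in the definition if $b\notin\mc{T}_m$, and otherwise apply the definition with $i=b$. So $B\setminus\{b\}$ hits $\mc{F}(\mc{P})$. Thus
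\[
\alpha(\mc{F}(\mc{P}))\leq\alpha(\mc{P})-1\leq d,
\]
which proves \eqref{eq:main}, since $\log|\mc{Y}|\geq1$.

For the last assertion, suppose that $B$ hits $\mc{F}(\mc{P})$. Then its complement $S$ is not in $\mc{F}(\mc{P})$. So either $S$ or some $S\setminus\{i\}$ contains no colluding set. Accordingly, $B$ or $B\cup\{i\}$ hits $\mc{P}$, and $\alpha(\mc{P})\leq\alpha(\mc{F}(\mc{P}))+1$. The identity thus holds for every pattern, reduced or not.\hfill$\square$

\section{Proofs of Corollaries~\ref{cor:disjoint} and~\ref{cor:cyclic}}\label{app:cor}

In both patterns, each colluding set in group $j$ has $T_j$ servers, and each server of that group lies in the same number $r_j$ of colluding sets. Summing the covering constraints over the group shows that its sets have total weight at least $N_j/T_j$. Giving each of them weight $1/r_j$ attains this. So both patterns are reduced, and $S^*=\sum_jN_j/T_j$.

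The number $\alpha(\mc{P})$ is additive over the groups. A set meets all $T_j$-subsets of group $j$ exactly when it omits fewer than $T_j$ of its servers, so the least size is $N_j-T_j+1$. A nonempty set meets all arcs exactly when the step from each of its members to the next around the cycle is at most $T_j$. These steps sum to $N_j$, so the least size is $\lceil N_j/T_j\rceil$. Theorem~\ref{thm:main} now gives both lower bounds.

For equality we use \cite[Section~III]{TianSC19}: with $N'\geq2$ non-colluding servers and $\mc{X}=\mc{Y}$, there is a scheme with $L=N'-1$ and rate $(\sum_{i=0}^{K-1}(N')^{-i})^{-1}$. As in~\cite{DornadulaPKK26}, run it on every $T_j$-th server of each group $j$. Each arc contains exactly one chosen server, so the scheme is private. Since $N'=S^*$, it achieves capacity and meets the bound.\hfill$\square$

\section{Relation to the Properties P1--P4}\label{app:properties}

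Nothing above depends on this appendix. A scheme is \emph{decomposable} if $\mc{Y}$ is an abelian group and, for each query, the answer is a sum of $K$ terms, one depending on each message. Fix the desired index $k$ and a key value $f$. Write $A_n^{[k]}=U_n\oplus R_n$, where $U_n$ is the term of $W_k$. The properties in \cite[Theorem~1]{DornadulaPKK26} are as follows: the answers are independent (\textbf{P1}) and uniform (\textbf{P2}); each $R_{\mc{T}_m}$ determines all the $R_n$ (\textbf{P3}); and the $U_n$ are independent (\textbf{P4}). As in~\cite{DornadulaPKK26}, assume that $\mc{P}$ is reduced and that no two servers belong to exactly the same colluding sets.

\emph{The properties are necessary for capacity.} Relabel so that $k=0$. Then \eqref{eq:tight1} gives \textbf{P1} and \textbf{P2}. The residuals are independent of $W_0$, so \eqref{eq:tight2} reads $H_f(R_{[0:N-1]})=H_f(R_{\mc{T}_m})$, which is \textbf{P3}.

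For \textbf{P4}, relabel so that $k=K-1$. Equality in \eqref{eq:converse} forces equality in \eqref{eq:cover} for $j=K-2$. Hence, for every $f$,
\[
\sum_mx_mH_f(U_{\mc{T}_m})=H_f(U_{[0:N-1]}).
\]
Fix $m$, and run the proof of Proposition~\ref{prop:shearer} with the servers of $\mc{T}_m$ ordered last. As $x_m>0$, equality forces
\[
H_f(U_{\mc{T}_m})=H_f(U_{\mc{T}_m}\,|\,U_{[0:N-1]\setminus\mc{T}_m}).
\]
So the $U_n$ inside $\mc{T}_m$ are jointly independent of those outside. Every set of two or more servers is split by some $\mc{T}_m$ into two nonempty parts. Induction on the size of the set now gives \textbf{P4}.

\emph{The properties are not sufficient.} The pattern $\{\{0,1\},\{1,2\}\}$ satisfies both assumptions, with $\mathbf{x}=(1,1)$ and $S^*=2$. Let $\mc{X}=\mc{Y}=\mathbb{F}_2$. Download all messages from server $1$ and nothing from the other servers. This scheme is linear, correct, and private. It satisfies \textbf{P1}--\textbf{P4}, because its only nonempty answer is uniform and comes from a server in both colluding sets. Yet its rate is $1/K<C_{\mc{P}}$. This does not affect the message size bound in~\cite{DornadulaPKK26}, which uses only necessity.

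\begin{thebibliography}{99}

\bibitem{SunJ17}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{SunJ18}
H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{YaoLK21}
X.~Yao, N.~Liu, and W.~Kang, ``The capacity of private information retrieval under arbitrary collusion patterns for replicated databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~10, 2021. arXiv:2001.03843.

\bibitem{SunJ17length}
H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~12, 2017.

\bibitem{ZhangX19}
Z.~Zhang and J.~Xu, ``The optimal sub-packetization of linear capacity-achieving PIR schemes with colluding servers,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, 2019.

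\bibitem{TianSC19}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019. arXiv:1808.07536.

\bibitem{DornadulaPKK26}
G.~S. Dornadula, M.~Pant, G.~R. Kurri, and P.~Krishnan, ``On the optimal message size in PIR under arbitrary collusion patterns,'' arXiv:2601.18440, 2026.

\bibitem{JakharKCP25}
G.~Jakhar, G.~R. Kurri, S.~Chillara, and V.~M. Prabhakaran, ``Fractional subadditivity of submodular functions: Equality conditions and their applications,'' in \emph{Proc. IEEE ISIT}, 2025.

\bibitem{MadimanT10}
M.~Madiman and P.~Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, 2010.

\bibitem{JiaSJ17}
Z.~Jia, H.~Sun, and S.~A. Jafar, ``The capacity of private information retrieval with disjoint colluding sets,'' in \emph{Proc. IEEE GLOBECOM}, 2017.

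\end{thebibliography}

\end{document}
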